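# On the Learnability of Recurrent Neural Networks by Finite State Machines with a Test Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Marzouk's framework for extracting automata from recurrent neural networks includes a *test oracle*, which says whether the error of a proposed automaton under a reference language model is below a chosen threshold. Its power was left unanalysed.

Let the reference model be an unknown distribution on binary strings of length at most $d$, and let the target be an automaton with $O(d)$ states. We prove that a learner that cannot sample, makes $q$ queries and tests automata with at most $s$ states must satisfy $\log(qd)\cdot\log s=\Omega(d)$. This holds for randomized, computationally unbounded learners that also have the membership oracle and the highest probable string oracle.

The trade-off is optimal for all $s\ge d^{10}$, because the test oracle alone can simulate labelled samples with $2^{O(d/\log s)}\mathrm{poly}(d)$ queries. Thus automata of polynomial size require $2^{\Theta(d/\log d)}$ queries. The best running time is $2^{\Theta(\sqrt d)}$, against polynomial time when sampling is allowed.

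## Introduction

A trained recurrent neural network (RNN) is hard to inspect. A common remedy is to replace it with a deterministic finite automaton (DFA) obtained by querying it [1]. Marzouk [2] argued that this automaton should be judged under a reference language model, and proposed a framework in which that model is reached through oracles. Two of them draw random strings. The other two are deterministic: one lists strings by decreasing probability, and the test oracle compares the error of a proposed DFA with a threshold.

Only one scenario without sampling is analysed in [2]. It memorises the most probable strings, which can take about $2^d$ queries on binary strings of length at most $d$. It uses neither the test oracle nor the possibility that the network behaves like a small automaton. For such networks, sampling and membership queries give a polynomial-time algorithm [3]. We ask how far the bound $2^d$ can be lowered without sampling.

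There is reason to hope for a large gain. By varying the threshold, a learner obtains $m$ binary digits of an error in $m$ calls. It can therefore read the label and the probability of a single string, even when that probability is exponentially small.

The answer is a trade-off between the number of queries and the size of the tested automata (Theorem 2.6 and Corollary 3.3). In particular:

- With automata of polynomial size, the exponent $d$ can be lowered to $\Theta(d/\log d)$ and no further.
- Polynomially many queries suffice exactly when the tested automata may have $2^{\Omega(d/\log d)}$ states.
- The optimal running time is $2^{\Theta(\sqrt d)}$.

No complexity assumption is used.

Section 1 sets up the problem and reviews earlier work. Section 2 proves the lower bound. Section 3 gives the matching algorithm, and shows that the hard reference models necessarily have long descriptions.

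## 1. General Definitions and Notations

We write $\Sigma$ for a finite alphabet and $\Sigma^{\le d}$ for the strings of length at most $d$. A DFA is identified with its language and with the indicator function of that language. For real functions on a finite set, $\langle f,g\rangle=\sum_x f(x)g(x)$ and $f(S)=\sum_{x\in S}f(x)$. Norms are not normalised, and $\log$ is in base 2.

### 1.1 The learning framework

The target is a function $R:\Sigma^*\to\{0,1\}$, and the reference model is a distribution $\mathbb P$ on $\Sigma^*$. The error of a DFA is $\mathcal L(\mathcal A)=\mathbb P(\mathcal A(w)\ne R(w))$. The oracles of [2] are the following.

- **The sampling oracle** returns $w\sim\mathbb P$. A variant also returns $\mathbb P(w)$.
- **The membership oracle** returns $R(w)$ for a chosen $w$.
- **The highest probable string oracle** returns a most probable string among those not yet returned or queried.
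- **The test oracle** takes a DFA $\mathcal A$ and $\theta\in(0,1)$. It says whether $\mathcal L(\mathcal A)\le\inf_{\mathcal B}\mathcal L(\mathcal B)+\theta$, where $\mathcal B$ ranges over all DFAs.

**Definition 1.1.** A *$(q,s)$-learner* is a randomized decision tree of depth at most $q$ whose nodes call the last three oracles. Every tested DFA has at most $s$ states. The leaves carry output DFAs of any size.

**Problem.** *Learn$(d)$*

**Instance:** An unknown distribution on $\{0,1\}^{\le d}$, and an unknown target recognised by a DFA with at most $2d+2$ states.

**Goal:** With probability at least $1/2$, output a DFA of error at most $1/8$.

Each of these targets is computed by a ReLU RNN with $O(d)$ neurons, by the classical construction with one neuron per state and symbol [4].

### 1.2 What the test oracle measures

Define the signed measure $\mu(w)=(-1)^{R(w)}\mathbb P(w)$.

**Lemma 1.2.** The test oracle says whether $\mathcal L(\mathcal A)\le\theta$, and
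$$\mathcal L(\mathcal A)=\mathbb P(R=1)+\mu(\mathcal A).\tag{1}$$
Hence $O(m)$ tests of $\mathcal A$ and of the empty automaton determine $\mu(\mathcal A)$ within $2^{-m}$.

*Proof.* Finite sets carry mass arbitrarily close to 1, and a DFA can agree with $R$ on any finite set. So the infimum is 0. Starting from the empty language, accepting $w$ changes the error by $\mu(w)$, which gives (1). The last claim follows by bisection on $\theta$. ∎

We recall two standard facts about an $r$-dimensional subspace $V$ of $\mathbb R^X$, where $X$ is finite.

**Lemma 1.3** (Auerbach; see [5]). $V$ has a basis $f_1,\dots,f_r$ with $\|f_j\|_1=1$ such that every $f=\sum_jc_jf_j$ satisfies $\max_j|c_j|\le\|f\|_1$.

**Lemma 1.4** (see [6]). The sets $\{x:f(x)\ge0\}$, for $f\in V$, have VC-dimension at most $r$. By Sauer's lemma there are at most $(|X|+1)^r$ of them.

### 1.3 Brief overview of earlier work

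Membership queries and equivalence queries without counterexamples cannot learn DFAs in polynomially many calls, because they cannot find a single accepted string [7] (see also [8]). That argument fails here, since tests can reveal a string of large probability bit by bit.

Learning from the error of a hypothesis goes back to Ben-David, Itai and Kushilevitz [9], and is closely related to statistical queries [10]. The nearest lower bound we know is Feldman's [11], which also hides a target by varying the distribution. It concerns answers of limited precision, which the oracle may perturb. The test oracle is exact. We know of no earlier superpolynomial lower bound for it.

By (1), tests are linear measurements of $\mu$. Sampling from $|\mu|$ with few unrestricted linear measurements is the $\ell_1$-sampling problem [12, 13]. Our question is what happens when the measurements must be small automata. For Euclidean norm estimation, a similar restriction to tensor trains of small rank, that is, to small weighted automata, costs only polynomial factors [14].

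Several techniques are borrowed. Gaussian masking is standard in lower bounds for linear sketches [15], and sampling at all scales appears in subspace embeddings [16]. Our algorithm combines Slepian–Wolf binning [17], the analysis of diverging and merging paths in random trellis codes [18], and a rejection step of Karp, Luby and Madras [19].

## 2. Learning without the sampling oracle: a lower bound

We put half of the probability on a secret subcube, labelled by a secret parity. The positive and negative parts of $\mu$ then nearly cancel in everything the learner measures. Since the oracle is exact, we also add a random background that masks what remains.

Fix $d,s\ge2$ and $q\ge1$, and set
$$b=\lceil192\log s\rceil,\qquad k=\lfloor d/(2b)\rfloor,\qquad \ell=2kb,\qquad X=\{0,1\}^\ell,$$
$$Z=2^{kb},\qquad T=(q+1)(\ell+1),\qquad \eta=e^{-k/16}.$$
Thus $|X|=Z^2$. We will show that every $(q,s)$-learner fails under the assumption
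$$k\ge160\ln\big((q+1)(d+1)\big).\tag{2}$$
This assumption gives
$$T\ge385(q+1)\ge770,\qquad q+1\le2^k,\qquad Z^{-1}\le2^{-k}\le\eta^2\le\eta\le T^{-10}.$$
We have not optimised the constants.

### 2.1 Construction of the target

Cut each $x\in X$ into $2k$ blocks of length $b$, grouped into $k$ consecutive pairs. A vector $I\in\{0,1\}^k$ selects one block from each pair. Let $x_I\in\{0,1\}^{kb}$ be the concatenation of the selected blocks, and $x_{\bar I}$ that of the others.

A *secret* is a uniformly random triple $\xi=(I,z,a)$, with $z,a\in\{0,1\}^{kb}$ and $a\ne0$. It defines
$$C_\xi=\{x:x_{\bar I}=z\},\qquad \varphi_\xi(x)=\begin{cases}Z^{-1}(-1)^{a\cdot x_I}&x\in C_\xi,\\0&\text{otherwise.}\end{cases}$$
For any fixed $x$ and $I$, the probability that $x\in C_\xi$ is $1/Z$.

The target $R_\xi$ accepts exactly $C_\xi^-=\{x:\varphi_\xi(x)<0\}$, which is half of $C_\xi$. A DFA for it stores the position and one parity bit and has a sink, so $2\ell+2$ states suffice.

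### 2.2 Combinations of small automata barely see the target

A learner can combine its measurements linearly, so we must control whole subspaces. A *query space* is a subspace of $\mathbb R^X$ spanned by the constant function and by the restrictions to $X$ of at most $q$ DFAs with at most $s$ states each.

For $F\in\mathbb R^X$, let $F_I$ be the matrix with entry $F(x)$ in row $x_I$ and column $x_{\bar I}$.

**Lemma 2.1.** If $F$ lies in a query space, then $F_I$ has rank at most $Z^{1/64}$ for every $I$.

*Proof.* Split the strings accepted by a DFA according to the states reached at the ends of the $2k$ blocks. There are at most $s^{2k}$ classes. Each is a product of sets of blocks, so its matrix has rank at most one. The rank of $F_I$ is therefore at most $(q+1)s^{2k}\le s^{3k}\le Z^{1/64}$. ∎

**Proposition 2.2.** Let $V$ be a query space. With probability at least $1-4T\eta$ over $\xi$,
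$$|\langle\varphi_\xi,F\rangle|\le T\eta\,2^{-\ell}\|F\|_1\qquad\text{for all }F\in V.\tag{3}$$

*Proof.* By Lemma 1.3 and $\dim V\le T$, it suffices to prove, for a fixed $F\in V$ with $\|F\|_1=1$, that
$$\Pr_\xi\big[|\langle\varphi_\xi,F\rangle|>\eta Z^{-2}\big]\le4\eta .$$
Let $\rho_I(y)$ be the $\ell_1$-norm of row $y$ of $F_I$. Call the row *heavy* if $\rho_I(y)>Z^{-1/16}$, and *light* otherwise. Each $F_I$ has at most $Z^{1/16}$ heavy rows.

*Strings that often lie in heavy rows.* Let $B$ be the set of $x$ such that $x_I$ is a heavy row of $F_I$ for more than a fraction $\eta^2=e^{-k/8}$ of all $I$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. So each $x\in B$ lies in heavy rows for two vectors $I,I'$ at distance more than $k/4$.

Fewer than $3k/4$ blocks are selected by neither vector. The string $x$ is determined by $I$, $I'$, the two heavy rows and these remaining blocks. Hence $|B|\le4^kZ^{1/8}Z^{3/4}$, and
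$$\Pr[C_\xi\cap B\ne\emptyset]\le|B|/Z\le4^kZ^{-1/8}\le2^{-k}.$$
When $C_\xi\cap B=\emptyset$, we have $|\langle\varphi_\xi,F\rangle|\le S_1+S_2$, where
$$S_1=\frac1Z\sum_{\substack{x\in C_\xi\setminus B\\ x_I\text{ heavy}}}|F(x)|,\qquad S_2=\frac1Z\Big|\sum_{y\text{ light}}(-1)^{a\cdot y}F_I(y,z)\Big|.$$

*Heavy rows.* A string $x\notin B$ contributes to $S_1$ with probability at most $\eta^2/Z$. So $\mathbb ES_1\le\eta^2Z^{-2}$.

*Light rows.* Fix $I$. Apply Lemma 1.3 to the row space of $F_I$, and put $U=\sum_j|f_j|$. Then
$$|F_I(y,z)|\le\rho_I(y)U(z),\qquad \|U\|_1\le Z^{1/64},\qquad \sum_{y\text{ light}}\rho_I(y)^2\le Z^{-1/16},$$
where the middle bound is Lemma 2.1. By Cauchy–Schwarz, Parseval's identity and $Z/(Z-1)\le2$,
$$\mathbb E_aS_2\le\frac{\sqrt2}{Z}\Big(\sum_{y\text{ light}}F_I(y,z)^2\Big)^{1/2}\le\frac{\sqrt2}{Z}\,Z^{-1/32}\,U(z).$$
Averaging over $z$ gives $\mathbb ES_2\le\sqrt2\,Z^{-1/64}Z^{-2}\le\sqrt2\,\eta^2Z^{-2}$.

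By Markov's inequality, the probability to be bounded is at most $2^{-k}+(1+\sqrt2)\eta\le4\eta$. ∎

### 2.3 Construction of the reference language model

The background must have small total mass, yet make every measurement $F$ fluctuate by much more than the bound (3). Noise of equal size at every string would average out when $F$ is spread over many strings. We therefore use noise at all scales.

• **The scales.** For each $j=0,\dots,\ell$, draw $3T2^j$ independent uniform points of $X$, and give each of them weight $2^{-j}$. Let $\sigma(x)$ be the total weight received by $x$. Then $\|\sigma\|_1=3T(\ell+1)\le2T^2$.

**Lemma 2.3.** Fix at most $2^q$ query spaces. With probability at least $0.99$ over $\sigma$, each of these spaces $V$ satisfies
$$\|F\|_1\le T2^\ell\|\sigma F\|_2\qquad\text{for all }F\in V,\tag{4}$$
where $\sigma F$ is the pointwise product.

*Proof.* A set $\{|F|\ge t\}$ is the union of $\{F-t\ge0\}$ and $\{-F-t\ge0\}$. Query spaces contain the constants. By Lemma 1.4, the given spaces therefore yield at most $2^q4^T\le8^T$ such sets.

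Let $S$ be a nonempty one, and choose $j$ with $2^{-j}\le|S|2^{-\ell}<2^{1-j}$. The points of scale $j$ all miss $S$ with probability at most $e^{-3T}$. So, except with probability $8^Te^{-3T}\le0.01$, every such $S$ contains a point with $\sigma(x)\ge|S|2^{-\ell-1}$.

Now let $F^*_i$ be the $i$-th largest value of $|F|$. The set $\{|F|\ge F_i^*\}$ has at least $i$ points, so $\|\sigma F\|_2\ge F_i^*\,i\,2^{-\ell-1}$. Summing over $i$ gives
$$\|F\|_1\le2^{\ell+1}(\ell+1)\|\sigma F\|_2\le T2^\ell\|\sigma F\|_2.\qquad∎$$

• **The signed measure on $X$.** Let $(g_x)_{x\in X}$ be independent standard Gaussians, with $\sigma$, $\xi$ and $g$ independent. Define
$$\nu(x)=T^{-5}\sigma(x)(T+g_x),\qquad \lambda=\tfrac12+2\nu(C_\xi^-),\qquad \mu=\nu+\lambda\varphi_\xi .$$
This choice of $\lambda$ makes $\mu(C_\xi^-)=-1/4$ exactly. Put $\mathbb P(x)=|\mu(x)|$ for $x\in X$.

• **The decoys.** Fix distinct strings $v_1,\dots,v_q$ of length $\ell-1$, and numbers $\beta_1>\dots>\beta_q\ge1/(2q)$ with sum 1. Put $\mathbb P(v_i)=\beta_i(\frac12-\mu(X))$. All other strings have probability zero.

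Let $\bar\nu=2T^{-4}\sigma$, so that $\bar\nu(X)\le4/T^2$. Call $(\sigma,\xi,g)$ *valid* if $|g_x|\le T$ for all $x$, and $\bar\nu(x)<1/(2Z)$ for all $x\in C_\xi$.

**Proposition 2.4.** A draw is valid with probability at least $0.99$. For a valid draw, $\mathbb P$ is a distribution on $\{0,1\}^{\le d}$, and the following hold for the target $R_\xi$.

(a) Every DFA satisfies
$$\mathcal L(\mathcal A)=\tfrac14+\mu(\mathcal A\cap X)+\big(\tfrac12-\mu(X)\big)\sum_{i:\,v_i\in\mathcal A}\beta_i.\tag{5}$$

(b) The $q$ most probable strings are $v_1,\dots,v_q$, in this order.

(c) A DFA that misclassifies at least $3/8$ of the strings of $C_\xi$ has error more than $1/8$.

*Proof.* At most $8Z/T^2$ strings have $\bar\nu(x)\ge1/(2Z)$. So a draw is invalid with probability at most $2^{\ell+1}e^{-T^2/2}+8/T^2\le0.01$.

For a valid draw, $0\le\nu\le\bar\nu$ and $\frac12\le\lambda\le1$. Thus $\mu$ is negative on $C_\xi^-$ and nonnegative elsewhere, which means that $\mu=(-1)^{R_\xi}\mathbb P$ on $X$. It follows that $\mathbb P(R_\xi=1)=\frac14$ and $\mathbb P(X)=\mu(X)+\frac12$. Since $\mu(X)=\nu(X)\le4/T^2$, the decoys have positive mass and the total mass is 1. Now (a) follows from (1).

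Each decoy has mass at least $1/(8q)$. Each $x\in X$ has mass at most $4/T^2+1/Z<1/(8q)$. This gives (b).

On $C_\xi$ we have $\mathbb P(x)\ge\lambda/Z-\nu(x)$. So the error in (c) is at least $\frac3{16}-\frac4{T^2}>\frac18$. ∎

### 2.4 The lower bound

We first show that, within one query space, $\mu$ is distributed almost like the background $\nu$.

**Lemma 2.5.** Fix $\sigma$, $\xi$ and a query space $V$ satisfying (3) and (4). Let $\Omega\subseteq\mathbb R^X$ be a Borel set such that whether $f\in\Omega$ depends only on the values $\langle f,F\rangle$ for $F\in V$. Then
$$\Pr_g[\mu\in\Omega]\ge0.99\Pr_g[\nu\in\Omega]-2^Te^{-T^2/4}.$$

*Proof.* By (4), $F\mapsto T^{-5}\|\sigma F\|_2$ is a Euclidean norm on $V$. Take an orthonormal basis $F_1,\dots,F_r$ for it, and define
$$Y(f)=\big(\langle f-T^{-4}\sigma,F_j\rangle\big)_{j\le r}.$$
Whether $f\in\Omega$ depends only on $Y(f)$.

The vector $G=Y(\nu)$ is a standard Gaussian, and $Y(\mu)=G+\lambda u$ with $u_j=\langle\varphi_\xi,F_j\rangle$. For a unit vector $F\in V$, (3) and (4) give $|\langle\varphi_\xi,F\rangle|\le T^7\eta$. Hence $\|u\|_2\le\tau$, where $\tau=T^{-3}$.

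The pair $(G,\lambda)$ is jointly Gaussian. The variable $\lambda$ has mean $\lambda_0\in[\frac12,1]$ and variance at most 1, so $\gamma=\mathrm{Cov}(G,\lambda)$ has norm at most 1. Therefore $Y(\mu)$ is Gaussian with mean $\lambda_0u$ and covariance $\mathrm{Id}+E$, where
$$E=\gamma u^{\top}+u\gamma^{\top}+\mathrm{Var}(\lambda)\,uu^{\top}.$$
The operator norm and the trace of $E$ are at most $3\tau$. It follows that $\ln\det(\mathrm{Id}+E)\le3\tau$ and $(\mathrm{Id}+E)^{-1}\preceq(1+6\tau)\mathrm{Id}$.

At a point $y$ with $\|y\|_2\le T$, the natural logarithm of the ratio of the density of $Y(\mu)$ to that of $G$ is thus at least
$$-\tfrac32\tau-\tfrac12\Big[(1+6\tau)(\|y\|_2+\tau)^2-\|y\|_2^2\Big]\ge-4\tau T^2\ge-0.01.$$
So the ratio is at least $0.99$ on this ball. Finally,
$$\Pr[\|G\|_2>T]\le e^{-T^2/4}\,\mathbb Ee^{\|G\|_2^2/4}=2^{r/2}e^{-T^2/4}\le2^Te^{-T^2/4}.\qquad∎$$

**Theorem 2.6.** There is an absolute constant $c>0$ such that, for all $d,s\ge2$ and $q\ge1$, every $(q,s)$-learner that solves Learn$(d)$ satisfies
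$$\log(qd)\cdot\log s\ge c\,d.$$

*Proof.* If (2) fails, then $d<2b(k+1)=O(\log s\cdot\log(qd))$, as claimed. We assume (2) and show that the learner fails.

Fix the learner's random choices. For any $f\in\mathbb R^X$, define a *formal run* as follows:

- membership queries are answered 0;
- the highest probable string oracle returns the first unseen decoy;
- tests are answered using (5), with $f$ in place of $\mu$.

Only the tests cause branching. So the formal runs form a tree with at most $2^q$ leaves, which does not depend on $\sigma$, $\xi$ or $g$.

For a leaf $\omega$, let $V_\omega$ be the query space of the automata tested on the way to it. Let $\Omega_\omega$ be the set of $f$ that reach it. These sets partition $\mathbb R^X$. By (5), whether $f\in\Omega_\omega$ depends only on the values $\langle f,F\rangle$ for $F\in V_\omega$.

Say that $\xi$ is *hidden at* $\omega$ if:

1. it satisfies (3) for $V_\omega$;
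2. no membership query on the way to $\omega$ lies in $C_\xi$;
3. the output $\mathcal A_\omega$ misclassifies at least $3/8$ of $C_\xi$.

The first condition fails with probability at most $4T\eta$, by Proposition 2.2. The second fails with probability at most $q/Z$.

For the third, fix $I$ and $z$, and regard $h=(-1)^{\mathcal A_\omega}$ on $C_\xi$ as a function of $x_I$. The fraction of mistakes is $(1-\hat h(a))/2$, where $\hat h(a)$ is the normalised Fourier coefficient. By Parseval's identity, at most 16 coefficients exceed $1/4$. So the third condition fails with probability at most $16/(Z-1)$. Altogether, $\xi$ is hidden at any fixed leaf with probability at least $0.99$.

Suppose that $\sigma$ satisfies (4) for all the spaces $V_\omega$. Apply Lemma 2.5 to each leaf and each secret hidden at it. The probability over $(\xi,g)$ that $\xi$ is hidden at the leaf reached by $\mu$ is then at least
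$$\sum_\omega\Big(0.99^2\Pr_g[\nu\in\Omega_\omega]-2^Te^{-T^2/4}\Big)\ge0.99^2-4^Te^{-T^2/4}\ge0.97.$$
By Lemma 2.3 and Proposition 2.4, with probability at least $0.95$ over $(\sigma,\xi,g)$ the draw is valid and $\xi$ is hidden at that leaf.

In this event every formal answer is the true answer for $(\mathbb P,R_\xi)$, by Proposition 2.4(a,b) and the second condition. So the true run ends at the same leaf, and its output has error more than $1/8$ by Proposition 2.4(c). Averaging over the learner's random choices gives a fixed valid instance on which it fails with probability at least $0.95$. ∎

### 2.5 Conclusion

The three deterministic oracles together cannot replace sampling at polynomial cost. The failure occurs for reference models of finite support and for targets that are exactly small automata, even when the output may have any size.

## 3. Simulating the sampling oracle with the test oracle

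The hard instances conceal which blocks of a string carry its randomness. We now show that guessing this information is enough. A random automaton built from a correct guess can isolate one string, and tests can then read that string.

In this section the alphabet and the target are arbitrary. Fix $\epsilon\in(0,1/12]$ and a known $d\ge1$ with $\mathbb P(|w|>d)\le\epsilon$. Let $D=d\lceil\log(|\Sigma|+1)\rceil$, and choose an integer $b$ with $1\le b\le D$. We now set
$$k=\lceil D/b\rceil,\qquad \ell=kb,\qquad X=\{0,1\}^\ell,$$
$$H=\ell+\lceil\log(1/\epsilon)\rceil,\qquad M=\lceil16k^2/\epsilon\rceil.$$

### 3.1 Construction of a random automaton

• **Reduction to binary strings of one length.** Pad each $w\in\Sigma^{\le d}$ to length $d$ with a new symbol, write each symbol in binary, and append zeros up to length $\ell$.

All the automata we use on $X$ are *layered*: apart from a rejecting sink, each state occurs at one depth only. The strings of $\Sigma^{\le d}$ whose codes such an automaton accepts are recognised by a DFA over $\Sigma$ with no more states. That DFA reads the bits of one symbol at a time, accepts at a state if the padding leads from there to acceptance, and sends longer strings to the sink.

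We may thus regard the restriction of $\mu$ to $\Sigma^{\le d}$ as a function on $X$, equal to zero outside the codes. Put $P=|\mu|$ on $X$, so that $1-\epsilon\le P(X)\le1$. Write $w\in X$ as $w_1\cdots w_k$, with blocks of length $b$.

• **Profiles.** A *profile* is a sequence of integers $0=t_0\le t_1\le\dots\le t_k\le H$ in which $t_1,\dots,t_{k-1}$ are multiples of $b$. The set $\mathcal T$ of profiles satisfies
$$|\mathcal T|\le(H+1)\,2^{k+H/b}\le2(H+1)4^k/\epsilon.$$

• **The automaton $\mathcal A_t$.** Layer 0 contains the initial state. Layers $1,\dots,k-1$ have $2^bM$ states each. Layer $k$ has $M$ states, one of which is accepting.

Each state of layer $i-1$ has one outgoing edge for each block. The edge has a uniformly random endpoint in layer $i$, and is *alive* with probability $2^{-(t_i-t_{i-1})}$. All these choices are independent. A string is accepted if all its edges are alive and it ends in the accepting state. Hence
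$$\Pr[w\in\mathcal A_t]=2^{-t_k}/M.\tag{6}$$
Reading the blocks through binary trees turns $\mathcal A_t$ into a layered DFA with $O(k4^bM)=O(4^bk^3/\epsilon)$ states.

It is easy to draw $\mathcal A_t$ conditioned on accepting a given $w$. Choose a uniform path for $w$ that ends in the accepting state, make its edges alive, and draw all other edges as before.

**Lemma 3.1.** There is a set of *good* strings, of $P$-mass at least $1-3\epsilon$, with the following property. Each good $w$ has $P(w)\ge2^{-H}$, and has a profile $t$ such that $2^{t_k}P(w)<2$ and
$$\Pr\big[\,P(\mathcal A_t\setminus\{w\})\le P(w)/4\ \big|\ w\in\mathcal A_t\,\big]\ge1/2.$$

*Proof.* For $i\ge1$, let $p_i(w)$ be the mass of the strings that begin with $w_1\cdots w_i$, and let $p_0=1$. Put $\pi_i=p_i/p_{i-1}$, with $0/0=0$. For $J\subseteq\{1,\dots,k\}$, let $P_J(w)$ be the mass of the strings that agree with $w$ on all blocks outside $J$. Let $m(J)$ be the number of maximal intervals of $J$. Define
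$$\Phi(w)=\sum_{J\ne\emptyset}M^{-m(J)}P_J(w)\prod_{i\in J}\pi_i(w).$$

*The sum of $\Phi$ is small.* The factor $\pi_i$ depends only on $w_1,\dots,w_i$, and its sum over $w_i$ is at most 1. Fix $J$ and the blocks outside $J$, and sum over the blocks in $J$ from last to first. Then sum over the other blocks. This gives
$$\sum_wP_J(w)\prod_{i\in J}\pi_i(w)\le1.$$
At most $k^{2m}$ sets $J$ have $m(J)=m$. Therefore
$$\sum_w\Phi(w)\le\sum_{m\ge1}(k^2/M)^m\le\epsilon/8.$$
Call $w$ good if $P(w)\ge2^{-H}$ and $\Phi(w)\le P(w)/8$. Each condition excludes mass at most $\epsilon$, so the good strings have mass at least $1-3\epsilon$.

*$\Phi$ bounds the competing mass.* Let $w$ be good, and put $h_i=-\log p_i(w)$. Choose $t_i=b\lfloor h_i/b\rfloor$ for $i<k$, and $t_k=\lceil h_k\rceil$. This is a profile, and $2^{t_k}P(w)<2$.

Condition on the path of $w$ and on its acceptance. Fix $x\ne w$ and a set $J$. Consider the event that $x$ is accepted and uses a different edge from $w$ at exactly the steps in $J$. This requires $J\ne\emptyset$ and $x_i=w_i$ for $i\notin J$.

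On each maximal interval $\{i+1,\dots,j\}$ of $J$, all the edges of $x$ must be alive, and the last one must end on the path of $w$. Indeed, if $j<k$ the two strings share the next edge, and if $j=k$ both are accepted.

Expose the path of $x$ layer by layer. Edges off the path of $w$ are still independent and have their original distribution. So the interval contributes a factor of at most $2^{-(t_j-t_i)}$ divided by the size of layer $j$. We have $t_j-t_i\ge h_j-h_i-b$ when $j<k$, and $t_k-t_i\ge h_k-h_i$. In both cases the factor is at most
$$2^{-(h_j-h_i)}/M=\pi_{i+1}(w)\cdots\pi_j(w)/M.$$
Multiply over the intervals, then sum over $J$ and over $x$ with weights $P(x)$. We obtain
$$\mathbb E\big[P(\mathcal A_t\setminus\{w\})\mid w\in\mathcal A_t\big]\le\Phi(w)\le P(w)/8.$$
Markov's inequality completes the proof. ∎

### 3.2 The sampling protocol

All values of $\mu$ are estimated within $\Delta=2^{-H}/8$ by the deterministic bisection of Lemma 1.2. Note that $|X|\Delta\le\epsilon$. Let $\tilde\mu(w)$ be the estimate for the language $\{w\}$, and put $\tilde P=|\tilde\mu|$.

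To *decode* a layered automaton $\mathcal A$, treat each of the $\ell$ bit positions in turn. Split the language of $\mathcal A$ according to that bit, which needs no new states. Estimate $\mu$ on both parts, and keep the bit whose estimate is larger in absolute value, with ties going to 0.

Suppose that $w\in\mathcal A$, $P(w)\ge2^{-H}$ and $P(\mathcal A\setminus\{w\})\le P(w)/4$. Then decoding returns $w$, because the absolute estimates are at least $5P(w)/8$ for the right bit and at most $3P(w)/8$ for the wrong one.

A pair $(t,\mathcal A)$ *selects* $w$ if $\mathcal A$ accepts $w$, decodes to $w$, and $2^{t_k}\tilde P(w)\le4$. Let $N=\lceil2|\mathcal T|\ln(1/\epsilon)\rceil$. One round runs as follows.

1. Draw $t$ uniformly from $\mathcal T$, draw $\mathcal A_t$ and decode it. If the pair selects a string $w$, continue with probability $2^{t_k}\tilde P(w)/4$. In all other cases the round ends without output.
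2. Repeatedly draw a fresh uniform profile $t'$ and an automaton $\mathcal A_{t'}$ conditioned on accepting $w$. Stop at the first pair that selects $w$, or after $N$ attempts. Let $G$ be the number of attempts.
3. With probability $G/N$, output $w$, with label 1 if $\tilde\mu(w)<0$ and label 0 otherwise.

The last two steps correct for the fact that some strings are selected more easily than others. The protocol returns the first output among $\lceil8MN\ln(1/\epsilon)\rceil$ rounds. If there is none, or if it is not a code, the protocol returns the empty string with label 0.

**Theorem 3.2.** The output is within total variation distance $7\epsilon$ of $(w,R(w))$ with $w\sim\mathbb P$. The protocol makes $16^k\,\mathrm{poly}(D/\epsilon)$ test queries, on DFAs with $O(4^bk^3/\epsilon)$ states, and uses no other oracle. Its running time is polynomial in these bounds and in $|\Sigma|$.

*Proof.* Let $\alpha(w)$ be the probability that one attempt of step 2 selects $w$. By (6), step 1 continues with $w$ with probability $\tilde P(w)\alpha(w)/(4M)$. When $\alpha(w)>0$, the mean of $G$ is $(1-(1-\alpha(w))^N)/\alpha(w)$. So a round outputs $w$ with probability $O_w/(4MN)$, where
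$$O_w=\tilde P(w)\big(1-(1-\alpha(w))^N\big).$$
Clearly $\sum_wO_w\le1+\epsilon$.

Let $w$ be good. Since $\Delta<P(w)$, its label is correct and $\tilde P(w)\le2P(w)$. Lemma 3.1 then gives $\alpha(w)\ge1/(2|\mathcal T|)$, and so $O_w\ge(1-\epsilon)(P(w)-\Delta)$.

It follows that $\sum_wO_w\ge(1-\epsilon)(1-4\epsilon)\ge1/2$. Hence all rounds fail with probability at most $\epsilon$. Given that some round succeeds, each good $w$ is returned with its correct label with probability at least $(1-2\epsilon)P(w)-\Delta$. These lower bounds do not exceed $P(w)$, and their sum is at least
$$(1-2\epsilon)(1-3\epsilon)-\epsilon\ge1-6\epsilon.$$
This proves the distance bound.

Each decoding takes $O(\ell H)$ tests. The total is $O(MN^2\ell H\ln(1/\epsilon))=16^k\,\mathrm{poly}(D/\epsilon)$. ∎

### 3.3 The optimal trade-off

Let $Q(d,s)$ be the least $q\ge1$ for which some $(q,s)$-learner solves Learn$(d)$.

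**Corollary 3.3.** For large $d$, uniformly in $s\ge d^{10}$,
$$\log\big(d\cdot Q(d,s)\big)=\Theta\Big(\frac d{\log s}+\log d\Big).$$
The upper bound uses only the test oracle.

*Proof.* The lower bound is Theorem 2.6 together with $Q\ge1$.

There are $2^{O(d\log d)}$ possible targets. By the standard bound for finite classes [6], with probability at least $3/4$ every one of them that is consistent with $m=O(d\log d)$ independent examples has error at most $1/8$. Simulate these examples by Theorem 3.2, with $\epsilon=1/(28m)$ and $b=\min(2d,\lfloor\frac14\log s\rfloor)$, and output a consistent target. The simulation lowers the success probability by at most $1/4$.

The tested automata have $O(\sqrt s\,d^4\log d)\le s$ states. The number of tests is $2^{O(d/\log s)}\mathrm{poly}(d)$. ∎

**Corollary 3.4.** Suppose that tested automata are written out as transition tables. Without the sampling oracle, the optimal randomized running time for Learn$(d)$ is $2^{\Theta(\sqrt d)}$.

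*Proof.* A learner running in time $t$ has $q,s\le t$, so Theorem 2.6 gives $\log(td)\ge\sqrt{cd}$.

Conversely, Angluin's algorithm [3] learns an $n$-state DFA to constant error and confidence in time $\mathrm{poly}(n,d)$, from membership queries and random examples of length at most $d$. Supply its examples by Theorem 3.2, with $b=\lceil\sqrt d\,\rceil$ and $\epsilon=1/\mathrm{poly}(d)$. ∎

### 3.4 Reference models with a short description

The reference models of Section 2 have exponentially many parameters. A superpolynomial query bound of this kind is impossible for instances with short descriptions.

**Proposition 3.5.** Suppose that $(\mathbb P,R)$ belongs to a known family of $2^m$ pairs, where $m\ge1$ and each $\mathbb P$ is supported on $\Sigma^{\le d}$. Then $O(m^2D)$ tests of DFAs with $O(D^2)$ states suffice to find a DFA of error zero.

*Proof.* Use codes of length $D$, and let $p=2D$. For $a\in\mathbb Z_p^D$ and $j\in\mathbb Z_p$, the set $\mathcal A_{a,j}=\{x:a\cdot x\equiv j\pmod p\}$ has a layered DFA with $O(D^2)$ states.

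Let $\mu\ne\mu'$ be two candidate signed measures. The polynomial $\sum_x(\mu-\mu')(x)\prod_iy_i^{x_i}$ is nonzero and has degree at most $D$. Let $\zeta$ be a primitive $p$-th root of unity. At $y_i=\zeta^{a_i}$ the polynomial equals $\sum_j\zeta^j(\mu-\mu')(\mathcal A_{a,j})$. By the Schwartz–Zippel lemma [20], this vanishes for at most a fraction $D/p=1/2$ of the vectors $a$. A union bound gives $2m$ vectors whose automata separate all distinct candidates.

The error of each of these $2mp$ automata, and of the empty one, takes at most $2^m$ known values. Binary search finds it in $m$ tests. By (1) this identifies $\mu$, and the finite language $\{\mu<0\}$ has error zero. ∎

This learner searches the whole family, so it gives no useful bound on running time.

### 3.5 Conclusion

An automaton with $s$ states can handle blocks of about $\log s$ bits, which leaves $2^{\Theta(d/\log s)}$ profiles to try. Theorem 2.6 shows that, up to the constant in the exponent and polynomial factors, no learner does better than trying them all.

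## Conclusion and Perspectives

We have determined the cost of giving up sampling in the framework of [2], for an unknown reference model and a small target automaton. The test oracle improves on memorisation and can simulate sampling, but a running time of $2^{\Theta(\sqrt d)}$ is the limit. Three questions remain open.

- **Neural reference models.** By Proposition 3.5, few tests suffice when the reference model and the target are small networks with short weights and the strings have bounded length. Can the learner also be made fast?
- **Nondeterministic hypotheses.** The lower bound uses the structure of the tested automata only through the rank bound of Lemma 2.1. That bound also holds for weighted automata, but its proof does not apply to nondeterministic acceptors. Does testing these help?
- **The constants.** Our bounds match only up to constant factors in the exponent. The best constant in Theorem 2.6 is unknown.
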